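# Universal spectral correlators for rough potentials at β < 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider β-ensembles with $0<\beta<2$, a range which includes real symmetric matrices. The potential may depend on $N$ and need only be Lipschitz, uniformly in $N$. The weight may also be multiplied by any $N$-dependent measurable factor that is uniformly bounded above and below. We assume that the eigenvalues concentrate on finitely many intervals, on which the limiting density is positive almost everywhere. For one interval we prove that the fluctuations are Gaussian, with the universal two-point correlator. For several intervals every limit law is the sum of a Gaussian field and a discrete Gaussian, and is determined by the support up to the centre of the discrete Gaussian. The statement is false for $\beta=2$.

## 1 The theorems

Let $x_1,\dots,x_N$ have the law
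$$
P=\frac1Z\prod_{i<j}|x_i-x_j|^\beta\prod_i w_N(x_i)\,dx_i, \tag{1}
$$
where the integrable weights $w_N\ge0$ are supported in a fixed compact interval $I_0$. Put $X=\sum_i\delta_{x_i}$ and $X(f)=\sum_i f(x_i)$. For $\beta=1,2$ these are the eigenvalues of invariant ensembles of real symmetric and Hermitian matrices.

Suppose first that $w_N=e^{-\beta NV/2}$ with $V$ a polynomial, and that the spectrum fills $[-a,a]$. It was found in [2, 3, 4] that the two-point resolvent then forgets $V$:
$$
\operatorname{Cov}\Big(\sum_i\frac1{z_1-x_i},\sum_i\frac1{z_2-x_i}\Big)\to\frac1{\beta(z_1-z_2)^2}\Big(\frac{z_1z_2-a^2}{\sqrt{(z_1^2-a^2)(z_2^2-a^2)}}-1\Big). \tag{2}
$$
Ambjørn and Akemann [1] considered several intervals and proposed that the universality classes are labelled by the support alone. Bonnet, David and Eynard [5] showed that the numbers of eigenvalues in the intervals, being integers, contribute a discrete Gaussian.

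Proofs were given by Johansson [6] for one interval, and by Pastur [7] ($\beta=2$), Shcherbina [8] and Borot and Guionnet [9] for several intervals and regular analytic $V$. Bekerman, Leblé and Serfaty [10] allow critical potentials with finitely many derivatives, for a subspace of test functions. Rough fixed weights at $\beta=2$ are treated in [11], and rough test functions in the Gaussian ensembles in [12]. To our knowledge, all results for general potentials at $\beta\ne2$ require several derivatives of $V$.

This leaves open whether the support still determines the fluctuations when the weight has structure on all scales, down to the level spacing. We show that it does for $\beta<2$, under the following assumptions on an open set $\Omega\subset I_0$.

**(A)** For each compact $\Omega'\subset\Omega$, the weights are positive on $\Omega'$, and there is $C$ such that
$$|\log w_N(x)-\log w_N(y)|\le C(1+N|x-y|),\qquad x,y\in\Omega'.$$

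**(B)** $X/N$ converges weakly, in probability, to a non-random measure. The density $\rho$ of its absolutely continuous part is positive almost everywhere on $\Omega$.

**(C)** $\Omega$ is the interior of a union $\sigma$ of disjoint compact intervals $\sigma_1,\dots,\sigma_s$ of positive length. Every neighbourhood of $\sigma$ contains all the eigenvalues with probability tending to one.

Write $U^\nu(x)=-\int\log|x-y|\,d\nu(y)$, $\mathcal E(\nu,\nu')=\nu'(U^\nu)$ and $\mathcal E(\nu)=\mathcal E(\nu,\nu)$. Let $\mathcal V$ consist of the densities in $C_c^\infty(\Omega)$ with mass zero on each component of $\Omega$, and put
$$
v(f)=\sup_{\nu\in\mathcal V\setminus 0}\frac{\nu(f)^2}{\beta\,\mathcal E(\nu)} .
$$
Under (C), let $\omega_j$ be the signed measure on $\sigma$ with $\omega_j(\sigma_k)=\delta_{jk}$ whose potential is constant on each $\sigma_k$. Put $T_{jk}=\mathcal E(\omega_j,\omega_k)$. These objects depend only on $\sigma$ and $\beta$.

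> **Theorem 1.** Let $0<\beta<2$ and assume (A), (B), (C). Every subsequence has a further subsequence along which, for all $f\in C^1$,
> $$X(f)-\mathbb EX(f)\ \to\ \sqrt{v(f)}\,\mathcal N+\sum_j\omega_j(f)\,(z_j-\mathbb Ez_j),$$
> in law and with all exponential moments. Here $\mathcal N$ is standard normal. The vector $z\in\mathbb Z^s$, with $\sum z_j=0$, is independent of $\mathcal N$ and has probabilities proportional to $\exp(-\frac\beta2(z-u)\cdot T(z-u))$, for some $u\in\mathbb R^s$ with $\sum u_j=0$ that does not depend on $f$.
>
> If $\sigma=[-a,a]$, the whole sequence has a Gaussian limit and (2) holds for $z_1,z_2\notin I_0$.

For example, let $w_N=b_Ne^{-\beta NV_N/2}$ on $I_0$. Let the $V_N$ be uniformly Lipschitz and converge to $V$, and let $b_N$ be measurable with $C^{-1}\le b_N\le C$. Then (A) holds. Suppose that the equilibrium measure of $V$ has almost everywhere positive density on its support $\sigma$, a finite union of intervals, and that the Euler–Lagrange inequality is strict off $\sigma$. Then the usual large deviation bounds give (B) and (C).

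The factor $b_N$ may be periodic and commensurate with the level spacing, or a sample of disorder, or neither. The equilibrium measure of $V_N$ may have a number of cuts which grows with $N$.

Theorem 1 follows from a local statement, in which the support is unrestricted. Let $\mathcal L$ be the group of densities in $C_c^\infty(\Omega)$ with total mass zero and integer mass on each component. Put
$$\Lambda_N(f)=\log\mathbb E\,e^{X(f)-\mathbb EX(f)},\qquad f_\nu=\beta U^\nu .$$

> **Theorem 2.** Let $0<\beta<2$ and assume (A), (B) for an arbitrary open $\Omega$. Every subsequential limit $\Lambda$ of $\Lambda_N$ satisfies
> $$\Lambda(f+f_\nu)=\Lambda(f)+\Lambda(f_\nu)+\nu(f),\qquad f\in C^1,\ \nu\in\mathcal L. \tag{3}$$

In words, applying the external field $f_\nu$ translates the limiting fluctuation field by exactly $\nu$.

> **Theorem 3.** For $\beta=2$ there are weights satisfying (A), (B), (C), with $\sigma=[-1,1]$, for which the conclusion of Theorem 1 fails.

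The proof of Theorem 2 has three stages. We first show that a gas of integer charges on an irregular set of sites is a perfect conductor for $\beta<2$. The loop equation, which is not available for the rough weight itself, holds for a limit of these gases. We then find such a gas inside (1), which bounds the fluctuations from below. Finally, a monotonicity argument shows that there are no further fluctuations.

## 2 Proofs

### 2.1 Inequalities

**Lattice Gaussians.** Let $L$ be a lattice in a Euclidean space, not necessarily of full rank. Put $\theta(x)=\sum_{q\in L}e^{-|q+x|^2/2}$ and $\chi(x)=\theta(x)/\theta(0)$. If $q\in L$ has weight $e^{-|q|^2/2}$, then $\mathbb Ee^{(q,x)}=e^{|x|^2/2}\chi(x)$. We use the following facts, for which see Regev and Stephens-Davidowitz [13], and also [14].

**(G1)** By Poisson summation, $\chi$ is a characteristic function. Hence $\chi\le1$ (Gaussian domination), $\sqrt{1-\chi}$ is subadditive, and $1-\chi(x)\le\frac12(|x|^2-\mathbb E(q,x)^2)$. Also $\chi(x)\ge e^{-|x|^2/2}$.

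**(G2)** The kernel $\theta(x+y)\theta(x-y)$ is positive semidefinite. Indeed it equals $\sum_{c\in\frac12L/L}\Theta_c(x)\Theta_c(y)$, with $\Theta_c(x)=\sum_{q\in L+c}e^{-|q+x|^2}$. Hence
$$\chi(x+y)\chi(x-y)\ge\chi(x)^2\chi(y)^2,\qquad \chi(kx)\ge\chi(x)^{k^2}\quad(k\in\mathbb Z).$$

**(G3)** For a fixed vector $x$ and a fixed linear form $l$, both $\chi(x)$ and $\mathbb Ee^{l(q)}$ decrease when $L$ is replaced by a sublattice or the quadratic form is increased. By differentiation, $\operatorname{Cov}(l(q)^2,l'(q)^2)\ge0$.

For neutral charges in the plane we always use the norm
$$|\nu|^2=\beta\mathcal E(\nu)=\frac\beta{2\pi}\int|\nabla U^\nu|^2.$$

**Four functions.** For $h,h'\in\mathbb Z^d$, let $(h^-,h^+)$ be either $(h\wedge h',h\vee h')$ or $(\lfloor\frac{h+h'}2\rfloor,\lceil\frac{h+h'}2\rceil)$. If nonnegative functions satisfy $F_1(h)F_2(h')\le F_3(h^-)F_4(h^+)$ for all $h,h'$, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$. The first case is due to Ahlswede and Daykin [15], the second to Halikias, Klartag and Slomka [16]. Related uses appear in [17, 18].

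We apply this to the counting function $h(x)=X((-\infty,x])$. To do so, round the positions to a grid and let the mesh tend to zero at fixed $N$. Expectations and total variation distances converge, because the density of (1) relative to $\prod w_N\,dx$ is continuous. Both operations preserve the union of the two configurations, so the weights cancel.

Let $P_f$ be $P$ tilted by $e^{X(f)}$. Fix a smooth probability density supported in $(-1,1)$, and let $g_a$ be its rescaling to $(a-r,a+r)$.

**Lemma 1.** For every weight on $I_0$ and every $N$,
$$\Lambda_N(f)\le C\|f'\|_2^2. \tag{4}$$
If $|a-b|\ge10r$, $k\in\mathbb Z$ and $\nu=k(g_a-g_b)$, then
$$\Lambda_N(f_\nu)+\Lambda_N(-f_\nu)\le|\nu|^2+C_k. \tag{5}$$
The constants do not depend on the weight, $N$, $a$, $b$ or $r$.

*Proof.* Take two configurations $X,X'$. Let $d=h-h'$, let $p\in\{0,1\}$ be the parity of $d$, and write $\Delta d=d(x)-d(y)$. Integration by parts shows that the midpoint operation multiplies the product of the two Vandermonde factors by $e^{\beta G}$, where
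$$
G=\frac18\iint\frac{(\Delta d)^2-(\Delta p)^2}{(x-y)^2}\,dx\,dy .
$$
The integrand is nonnegative and vanishes near the diagonal. Thus
$$\Lambda_N(f)+\Lambda_N(-f)\le\sup_{X,X'}\big[(X-X')(f)-\beta G\big].$$

Pairs with $y\notin I_0$ give $G\ge c\|d\|_2^2-C$, while $(X-X')(f)=-\int f'd$. Since $\Lambda_N\ge0$, we get $\Lambda_N(f)\le C(1+\|f'\|_2^2)$. For centred variables, this bound for all multiples of $f$ implies (4).

For (5), let $\psi$ be the primitive of $\nu$. Completing the square, we must bound
$$
\iint\frac{(\Delta d-2\Delta\psi)^2-(\Delta p)^2}{(x-y)^2}\,dx\,dy
$$
from below by $-C_k$. Let $B$ be the interval of radius $2r$ about $a$ or $b$. The function $\mathrm{p.v.}\int_B\Delta\psi\,(x-y)^{-2}dy$ is $O(1/r)$ on $B$ and has mean zero there. So $B\times B$ contributes at least
$$r^{-2}\iint_{B\times B}\big[c((\Delta d)^2-1)-C_k|\Delta d|\big]\ge-C_k'.$$

Off the two squares, write $\psi=\mathbb E\psi_0$, where $\psi_0=k1_{[a',b']}$ and $a',b'$ have laws $g_a,g_b$ (say $a<b$). The integer $\Delta d-2\Delta\psi_0$ has the parity of $\Delta p$, so the numerator is at least $-4\operatorname{Var}\Delta\psi_0$. This vanishes unless $x$ or $y$ is within $r$ of $a$ or $b$, and its contribution is bounded. ∎

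By (4), $dP_f/dP$ and $dP/dP_f$ have bounded second moments. Hence (A) and (B) are preserved by tilts. It also follows from (4) that $\Lambda_N$ has subsequential limits.

For a finite union $S$ of intervals, let $\|\cdot\|_S$ be the total variation distance between laws of $h|_S$. Let $P+1$ denote the law of $h+1$.

**Lemma 2.** (a) Consider two gases on a finite union $B$ of intervals, with prescribed numbers in each interval and weights $w$ and $we^\varphi$. Suppose that $|h-h'|\le1$ outside $B$ and $|\varphi'|\le C/|B|$ on $B$. Then $h-k\preceq h'\preceq h+k$ stochastically, where $k$ depends only on $C$ and $\beta$.

(b) For monotone $f$, $\ \|P_f-P\|_S\le C(1+\|f'\|_\infty)\,\|(P+1)-P\|_S$.

*Proof.* Put $d=h-k-h'$. Passing to the minimum and maximum of $h-k$ and $h'$ increases the logarithm of the Vandermonde factors by
$$\beta\iint\frac{d_-(x)d_+(y)}{(x-y)^2}\ge\frac{4\beta(k-1)}{|B|}\int d_+ .$$
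Here we kept only $x\notin B$. The tilt changes by at most $\|\varphi'\|_\infty\int d_+$. For large $k$ the four functions inequality gives one half of (a), and the other is symmetric.

The same computation with $k=0$ and $\varphi=0$ shows that $P$ satisfies the FKG lattice condition. Hence $\mathbb E[e^{X(f)}\mid h|_S]$ is monotone, and $\|P_f-P\|_S$ is attained on a monotone event. Apply (a) with $B=I_0$ to that event. ∎

### 2.2 Integer charges on irregular sites

An *array* on a compact interval $J$ is a sequence of finite families $A_n$, with $n\to\infty$ along a sequence of reals. The members of $A_n$ are uniform unit charges $e_a$ on circles with centres $x_a\in J$ and radii $\varepsilon_a$. We require that:

- the centres are $1/n$-separated;
- $n^{-\kappa}\le\varepsilon_a=o(1/n)$ uniformly, for a fixed $\kappa\in(1,2/\beta)$;
- $n^{-1}\sum\delta_{x_a}$ converges weakly to a density $m$.

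The array is *full* if $m>0$ almost everywhere on $J$. By Newton's theorem, $q=\sum q_ae_a$ has energy
$$\mathcal E(q)=-\sum_{a\ne b}q_aq_b\log|x_a-x_b|-\sum_aq_a^2\log\varepsilon_a. \tag{6}$$

For a charge $\nu$ of integer mass, let $\theta_A(\nu)=\sum e^{-|q-\nu|^2/2}$, summed over integer combinations $q$ with the same mass. Put $\chi_A=\theta_A/\theta_A(0)$. Subtracting a multiple of one $e_a$ from $\nu$ shows that (G1)–(G3) apply. The next two subsections prove the following.

**Proposition 3.** Let $\nu\in C_c^\infty(\operatorname{int}J)$ have integer mass, and let $\epsilon>0$. There is $\delta=\delta(\nu,\epsilon,\beta,\kappa)>0$ such that every array with $|\{m=0\}|\le\delta$ satisfies $\liminf\chi_{A_n}(\nu)\ge1-\epsilon$.

A *test charge* is a compactly supported charge with Lipschitz potential. The first lemma adapts the rooted-measure method for Gaussian multiplicative chaos (see [19]).

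**Lemma 4.** Fix a positive unit test charge in the closed unit disc. Let $g$ be its rescaling to a disc centred on $J$, and suppose that the mean of $m$ over the real diameter is at least $c$. Then $\liminf\chi_{A_n}(g)\ge\delta$, even if only the circles inside the disc are kept. The constant $\delta>0$ depends on $c,\beta,\kappa$ and the fixed charge, but not on the disc.

*Proof.* Rescale to the unit disc and increase $\kappa$ slightly. On all integer combinations $q$, of any mass $Q$, use the quadratic form $\beta\mathcal E(q-Qg)+Q^2$. Put
$$M_a=e^{(q,e_a)-|e_a|^2/2},$$
and let $W$ be the average of the $M_a$. Tilting by $M_a$ translates $q$ by $e_a$. So for $0<t<1$,
$$\mathbb EW^{1+t}=\operatorname{avg}_a\mathbb E\big(\operatorname{avg}_b e^{(e_a,e_b)}M_b\big)^t .$$

Fix $a$, and divide the $b$ into dyadic classes $s/2<|x_b-x_a|\le s$. To each class attach the unit charge $u$ on the circle of radius $2s$ about $x_a$. Add the class $\{a\}$, with $s=\varepsilon_a$ and $u=e_a$. In every class, $(e_a,e_b)$, $(u,e_b)$ and $|u|^2$ equal $\beta\log(1/s)+O(1)$. The class contains a fraction at most $Cs^{1/\kappa}$ of the sites.

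Let $W_s$ be the contribution of the class to $W$. Gaussian domination gives $\mathbb E[W_se^{-(q,u)}]\le Cs^{1/\kappa+\beta/2}$. By Hölder's inequality,
$$
s^{-\beta t}\,\mathbb EW_s^t\le s^{-\beta t}\big(\mathbb EW_se^{-(q,u)}\big)^t\big(\mathbb Ee^{\frac t{1-t}(q,u)}\big)^{1-t}\le Cs^{\,t\left(\frac1\kappa-\frac\beta{2(1-t)}\right)} .
$$
For small $t$ this is summable over the classes, so $\mathbb EW^{1+t}\le C$.

Now $\mathbb P(Q=k)$ is proportional to $\chi_A(kg)e^{-k^2/2}$. Therefore
$$\tfrac13\le\mathbb P(Q=0)=\mathbb E[W1_{Q=1}]\le C\,\mathbb P(Q=1)^{t/(1+t)},$$
which bounds $\chi_A(g)$ from below. ∎

The second lemma says that a fine array dominates almost all of any coarse one.

**Lemma 5.** Let $A_n$ be an array with density $m$, let $A'_k$ be another array on $J$, and let $\nu$ be a test charge of integer mass. There are $A''_k\subset A'_k$ such that
$$\limsup\frac{|A_k'\setminus A_k''|}k\le C|\{m=0\}|,\qquad\liminf_n\chi_{A_n}(\nu)\ge\limsup_k\chi_{A''_k}(\nu).$$
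Here $C$ depends only on $\beta$ and the exponent $\kappa$ of $A_n$.

*Proof.* About each centre $x_i$ of $A'_k$ draw a disc of radius $r=\tau/k$, with $\tau$ small. Let $g_i$ be the uniform unit charge on its boundary. Let $c_k\to0$ slowly, and discard the discs on whose diameter $m$ has mean less than $c_k$. On half of such a diameter $m<2c_k$, so at most $(|\{m=0\}|/\tau+o(1))k$ discs are discarded. By (G3), we may keep only the sites of $A_n$ inside the remaining discs.

Let $q_i$ be the part of $q$ in disc $i$, let $Q_i$ be its mass, and put $\tilde q_i=q_i-Q_ig_i$. If $F$ is Lipschitz on the doubled disc, the Dirichlet integral gives
$$|\tilde q_i(F)|\le Cr\operatorname{Lip}(F)\,\mathcal E(\tilde q_i)^{1/2}.$$
Using this twice, we get
$$|\mathcal E(\tilde q_i,\tilde q_j)|\le Cr^2|x_i-x_j|^{-2}\mathcal E(\tilde q_i)^{1/2}\mathcal E(\tilde q_j)^{1/2}. \tag{7}$$
Also $\mathcal E(\tilde q_i,g_i)=0$. By Hilbert's inequality for separated points [20], the suprema of $|\sum_{j\ne i}Q_j/(z-x_j)|$ over the doubled discs have $\ell^2$ norm at most $Ck\|Q\|_2$.

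Let $e'_i\in A_k'$ have radius $\varepsilon_i'$, and put $B_i=\log(r/\varepsilon'_i)$, so that $\min B_i\to\infty$. For every neutral real combination $q-t\nu$, these estimates give
$$
\mathcal E(q-t\nu)\le(1+C\tau)\sum\mathcal E(\tilde q_i)+\mathcal E\Big(\sum Q_ie'_i-t\nu\Big)-\sum(B_i-C)Q_i^2+O(1/k)t^2 . \tag{8}
$$

Fix $\tau$ so that $\beta_1=(1+C\tau)\beta<2/\kappa$. Let $\chi_i$ refer to the sites in disc $i$, at inverse temperature $\beta_1$. By Lemma 4 and (G2), $\chi_i(Qg_i)\ge\delta_k^{Q^2}$ for large $n$. If $c_k\to0$ slowly enough, then $L_k=\frac2\beta\log(1/\delta_k)$ is at most $\frac12\min B_i-C$.

Replace $B_i-C$ by $L_k$ in (8), which increases the form. Apply (G3), and sum over the $q_i$ at fixed $Q_i$. This gives $\chi_{A_n}(\nu)\ge e^{-O(1/k)}\Theta(\nu)/\Theta(0)$, where
$$
\Theta(\nu)=\sum_{\sum Q_i=\nu(1)}e^{-|\sum Q_ie_i'-\nu|^2/2}\prod_iu_i(Q_i),\qquad u_i(Q)=\chi_i(Qg_i)\,\delta_k^{-Q^2}.
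$$
Note that $u_i\ge1$ and $u_i(0)=1$.

Write $u_i=1+(u_i-1)$ and expand. Then $\Theta(\nu)$ is a positive combination of terms $\theta_{A''}(\nu-y)$. Here $A''$ is the set of sites at which the summand $1$ was taken, and $y$ is the charge on the other sites. By (G2),
$$\theta_{A''}(\nu-y)\,\theta_{A''}(-\nu-y)\ge\theta_{A''}(-y)^2\chi_{A''}(\nu)^2 .$$
Since $\Theta$ is even, Cauchy–Schwarz gives $\Theta(\nu)/\Theta(0)\ge\mathbb E\chi_{A''}(\nu)$. The expectation refers to the terms of $\Theta(0)$, and we set $\chi_\emptyset=0$.

A retained site can be missing from $A''$ only if $Q_i\neq0$. At $t=0$ our form is at least $\frac\beta2\min B_i\sum Q_i^2$. By Gaussian domination, $Q_i\ne0$ has probability $o(1)$ as $k\to\infty$, uniformly in $n$. So with probability $1-o(1)$ only $o(k)$ retained sites are missing. Among the subfamilies with this property, take $A_k''$ to minimise $\chi(\nu)$. ∎

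### 2.3 The loop equation

Take $J=[-1,1]$, and let $q$ be the neutral lattice Gaussian of an array. We identify $q$ with $\sum q_a\delta_{x_a}$.

Comparison with circles of radius $1/2n$ gives $\mathcal E(q)\ge\sum q_a^2$ for large $n$. So replacing circle averages of a Lipschitz function by point values changes $q(f)$ by $o(1)|q|$, and $|q(f)|\le C\|f\|_{C^1}|q|$. By Gaussian domination, the laws of $q$ are tight in a negative Sobolev space, and $\mathbb Ee^{c\|q\|^2}$ is bounded there for some $c>0$.

Let $T_p$ be the Chebyshev polynomials. Away from $J$, the potential of $q$ is $\sum_p\frac2pq(T_p)\operatorname{Re}\zeta^p$, where $z=(\zeta+\zeta^{-1})/2$ and $|\zeta|<1$. Its Dirichlet integral over $|\zeta|<r<1$ gives, for large $n$,
$$\mathcal E(q)\ge\sum_{p\ge1}\frac2p\,r^{2p}q(T_p)^2. \tag{9}$$
Thus every limit law satisfies $\operatorname{Var}q(f)\le v(f)$, with $v$ formed for $[-1,1]$.

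**A canonical law.** Fix a free ultrafilter. A *thinning* of a full array deletes $o(n)$ sites. Each thinning has a limit law along the ultrafilter. Any two thinnings have a common thinning, and by (G3) Laplace transforms decrease under thinning. So these limit laws converge, as a net, to a law whose Laplace transform is their infimum.

For a real polynomial $f$ we have $q(f)=(q,\nu)$, with $\nu$ a neutral test charge on $|z|=2$. Lemma 5, applied in both directions, now shows that this law is the same for all full arrays. Call it $\Pi_\beta$.

Let $\Phi$ be a smooth diffeomorphism of $J$ close to the identity. Moving the centres to $\Phi(x_a)$ and multiplying the radii by $\Phi'(x_a)$ gives another full array. By (6), its energy is $\mathcal E(q)-L(q,q)$, where
$$L(x,y)=\log\frac{\Phi(x)-\Phi(y)}{x-y}.$$
Hence $\Pi_\beta$ is the image under $\Phi$ of $\Pi_\beta$ tilted by $e^{\beta L(q,q)/2}$.

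Differentiate along the flow of a smooth vector field $\xi$ vanishing at $\pm1$. For polynomials $F$ in the variables $q(f)$, we obtain the loop equation
$$
\mathbb E\,\delta_\xi F+\frac\beta2\operatorname{Cov}\Big(\iint\frac{\xi(x)-\xi(y)}{x-y}\,dq\,dq,\ F\Big)=0,\qquad\delta_\xi q(f)=q(\xi f'). \tag{10}
$$

**Solving it.** Put
$$x=\tanh\frac s2,\qquad u_t=\tanh\frac{s-t}2,\qquad \eta(t)=\sqrt{\beta/2}\;q(u_t).$$
Translations in $s$ are Möbius maps, for which $L(q,q)=0$. So $\mathbb E\eta(t)\eta(w)=K(t-w)$ for an even function $K$.

For the Gaussian field with variance $v$, this function is $K_G(x)=1/(4\cosh^2(x/4))$. Both $K$ and $K_G-K$ are positive definite. Therefore $K(0)\le\frac14$, and $K$ and its derivatives vanish at infinity.

For $\xi=u_t\partial_s$, the double integral in (10) equals $-\frac12q(u_t)^2$. Write $c(x)=\coth(x/2)$. The identity $u_tu_w=1-(u_t-u_w)c(w-t)$ gives
$$
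\operatorname{Cov}(\eta(t)^2,F)=2\,\mathbb E\delta_tF,\qquad\delta_t\eta(w)=\partial_w\big[(\eta(t)-\eta(w))c(w-t)\big]. \tag{11}
$$
In particular,
$$
\begin{aligned}\mathbb E\,\eta(t)^2\eta(w)\eta(w')={}&K(0)K(w-w')+2\partial_w\big[(K(t-w')-K(w-w'))c(w-t)\big]\\&+2\partial_{w'}\big[(K(t-w)-K(w'-w))c(w'-t)\big].\end{aligned}
$$
The operator $\partial_t-2\partial_w$ annihilates the left side at $w=t$. (This is a null vector relation in the sense of [21].) Applied to the three terms on the right, with argument $x=t-w'$, it gives
$$-2K(0)K',\qquad 2(K'''+K'),\qquad-2\big[(K-K(0))c'-2cK'\big]' .$$
Integrating their sum from infinity, we get
$$K''+2cK'-c'(K-K(0))+(1-K(0))K=0 .$$
For $H=K\sinh^2(x/2)$ this reads $H''=K(0)(H+\frac12)$, with $H(0)=H'(0)=0$. Hence
$$K(x)=\frac{\sinh^2(\lambda x/4)}{\sinh^2(x/2)},\qquad\lambda=2\sqrt{K(0)}\in[0,1]. \tag{12}$$
The value $\lambda=1$ gives $K_G$.

**Excluding $\lambda=0$.** In that case $q=0$, so the limiting value of $\chi(\nu)$ is $e^{-|\nu|^2/2}$ for smooth neutral $\nu$. For thinnings of a regular grid, however, Lemma 4 and (G2) give $\liminf\chi(g_a-g_b)\ge\delta^4$ for every small $r$. Since $|g_a-g_b|\to\infty$ as $r\to0$, this is a contradiction.

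**Excluding $0<\lambda<1$.** By (G3), $V(\beta)=\operatorname{Var}_{\Pi_\beta}q(x)$ is nonincreasing. Let $\beta$ be a point of differentiability. By (9), for $\beta'>\beta$, fixed $p_0$ and large $n$,
$$\beta'\mathcal E(q)\ge\beta\mathcal E(q)+(\beta'-\beta)\sum_{p\le p_0}\frac{q(T_p)^2}p .$$
Apply (G3), pass to the limit laws, and let $\beta'\downarrow\beta$. With $c_p=\sqrt{\beta/2}\,q(T_p)$, this gives
$$\sum_p\frac1p\operatorname{Cov}(c_1^2,c_p^2)\le\frac{\beta^2}2|V'(\beta)|<\infty,$$
and all terms are nonnegative.

Put $a_p=\mathbb Ec_pc_{p+2}$. For $p\ge3$ we have $\delta_0c_p=\frac p8(c_{p-2}-c_{p+2})$, so (11) gives $\operatorname{Cov}(c_1^2,c_p^2)=\frac p2(a_{p-2}-a_p)$. Consequently the sequence $a_p$ is bounded.

On the other hand, $\eta(t)=(1-\zeta^2)\sum c_p\zeta^{p-1}$ with $\zeta=\tanh(t/4)$. Continue (12) analytically and put $\zeta=re^{i\phi}$. Then
$$
\mathbb E\Big|\sum_pc_p\zeta^{p-1}\Big|^2=\frac1{4(1-r^2)^2}\,\frac{\sin^2\lambda\alpha}{\sin^2\alpha},\qquad\tan\alpha=\frac{\sin\phi}{\epsilon},\quad\epsilon=\frac{1-r^2}{2r}.
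$$
With $\gamma=\pi/2-|\alpha|$, the ratio of sines is $\sin^2(\pi\lambda/2)-\lambda\sin(\pi\lambda)\gamma+O(\gamma^2)$. Moreover
$$\int_0^{2\pi}\gamma\cos2\phi\,d\phi=4\epsilon\log\frac1\epsilon+O(\epsilon),\qquad\int_0^{2\pi}\gamma^2d\phi=O(\epsilon).$$
Taking the second Fourier coefficient, we find
$$(1-r^2)\sum_pa_pr^{2p}=-\frac{\lambda\sin\pi\lambda}{4\pi}\log\frac1\epsilon+O(1).$$
The left side is bounded as $r\to1$, so $\lambda=1$.

Thus $\Pi_\beta$ has variance $v$ for almost every $\beta<2$. By monotonicity in $\beta$, this holds for every $\beta<2$. For smooth neutral $\nu$ we have $v(f_\nu)=|\nu|^2$. So (G1) and Lemma 5 give, for every full array,
$$\chi_{A_n}(\nu)\to1,\qquad\nu\in C_c^\infty(-1,1),\ \nu(1)=0. \tag{13}$$

**Proof of Proposition 3.** We first extend (13) to a smooth $g$ of mass one. Choose $M$ equal discs, separated as in Lemma 5, on whose diameters $m$ has mean at least $c$. The counting in that lemma allows $c>0$ to be independent of $M$. Now let $g_i$ be our fixed smooth unit density, rescaled to the $i$-th diameter.

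Average $\theta(\cdot+y)$ over a Gaussian vector $y$ of covariance $R\cdot\mathrm{Id}$ in the span of the $g_i-g$. This replaces the norm by $|x|_R^2=\min_y(|x-y|^2+|y|^2/R)$. By (13) and (G1), it changes $\chi_{A_n}(g)$ by $o(1)$.

If $q$ lies in the discs and has mass $t$, then $q-tg=\sum\tilde q_i+\sum Q_i(g_i-g)$. For large $R$, (7) gives
$$|q-tg|_R^2\le\beta_1\sum\mathcal E(\tilde q_i)+\sum Q_i^2.$$
Hence by (G3)
$$\chi_{A_n}(g)+o(1)\ge\frac{\mathbb P(\sum Q_i=1)}{\mathbb P(\sum Q_i=0)},$$
where the $Q_i$ are independent with weights $\chi_i(Qg_i)e^{-Q^2/2}$.

Their characteristic functions are positive, by Poisson summation. By Lemma 4 they lie between $1-Ct^2$ and $1-c'(1-\cos t)$. Fourier inversion shows that the ratio tends to one as $M\to\infty$. By subadditivity, (13) therefore holds for every integer mass.

In particular it holds for all thinnings of a regular grid, along all subsequences. So there is $\delta'>0$ such that, for large $k$, every subfamily of the $k$-th grid missing at most $\delta'k$ sites has $\chi(\nu)\ge1-\epsilon$. Lemma 5 completes the proof. ∎

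### 2.4 A lattice gas inside the eigenvalue distribution

We return to (1), under (A) and (B). The following averaging argument is related to that of [22].

**Lemma 6.** Cut a compact interval of $\Omega$ into blocks of length $\ell/N$, containing $k_i$ particles. Then $\mathbb E\sum k_i^2\le C_\ell N$.

*Proof.* Rescale a slightly larger interval to $[-1,1]$, condition on the particles outside it, and put $x=\cos\phi$. Let $\mathcal K$ be the sum of the squared occupation numbers of $\phi$-cells of length $\epsilon=1/N$.

Add to each angle an independent Cauchy variable of width $\epsilon$, and fold back to $[0,\pi]$. This operation $\mathcal P_\epsilon$ does not decrease entropy. By the Gibbs variational principle, it cannot increase the mean of the logarithm of the original density of the angles.

For $y=(\zeta+\zeta^{-1})/2$ with $|\zeta|\le1$,
$$\log|\cos\phi-y|=\text{const}+\log|1-\zeta e^{i\phi}|+\log|1-\zeta e^{-i\phi}|,$$
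and $\mathcal P_\epsilon$ multiplies $\zeta$ by $e^{-\epsilon}$ in the last two terms. For $|z|\le1$ and $0<s<1$ we have $|1-sz|^2\ge s|1-z|^2$, with excess $(1-s)^2$ if $|z|=1$. So every logarithmic distance gains at least $-2\epsilon$ on average, and at least $c-2\epsilon$ for two particles in one cell. The Jacobian $\sin\phi$ is covered by $y=\pm1$.

By (A), $\log w_N=N\varphi+O(1)$, with $\varphi$ uniformly Lipschitz in $\phi$. We have
$$(1-\mathcal P_\epsilon)\varphi=\int_0^\epsilon\mathcal P_s|\partial|\varphi\,ds,\qquad\big\||\partial|\varphi\big\|_2\le C,\qquad\|\mathcal P_sX\|_2^2\le C\mathcal K/s.$$
So the weight loses at most $CN+C\sqrt{N\mathcal K}$. Altogether $\mathbb E\mathcal K\le CN+C\sqrt{N\,\mathbb E\mathcal K}$. ∎

Let $U_1,\dots,U_{j_0}$ be open intervals with disjoint closures in $\Omega$, and let $U$ be their union. Let $\xi$ now denote the configuration outside $U$ together with the numbers of particles in the $U_j$.

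For neutral $\nu\in C_c^\infty(U)$ write $P_\nu=P_{f_\nu}$. For $z\in\mathbb Z^{j_0}$ with sum zero, let $P_\nu^z$ be the law of $\xi$ under $P_\nu$, with $z$ subtracted from the numbers. Using the absolutely continuous part, put
$$R_{z,\nu}(\xi)=e^{\Lambda_N(f_\nu)-|\nu|^2/2}\,\frac{dP^z_\nu}{dP}(\xi).$$

**Proposition 7.** (a) If $\tilde\nu\in C_c^\infty(U)$ has masses $z_j$ on the $U_j$, then for every $\epsilon>0$
$$P\big(R_{z,\nu}R_{-z,-\nu}\ge e^{-|\nu-\tilde\nu|^2}-\epsilon\big)\to1 .$$

(b) Let $\Lambda$ be a subsequential limit, and put $F(\nu)=\Lambda(f_\nu)-|\nu|^2/2$. For $\nu_i\in\mathcal V$, the matrix $e^{F(\nu_i+\nu_j)}$ is positive semidefinite.

*Proof.* Fix $\alpha>0$ and $\kappa$ with $\frac{1+2\alpha/\beta}{1-\alpha}<\kappa<\frac2\beta$. Fix integers $m_0$ and $M$ with $\alpha m_0>2$ and $\alpha M^2>j_0+20$. Put $k_0=m_0+M$. Large constants $\ell,k_1,t$ will be chosen later, in that order.

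*Step 1: active blocks.* Cut $U$ into blocks of length $\ell/N$, and group them into stretches of $\lceil N^\alpha\rceil$ blocks. Toss a coin for each stretch. In every stretch showing a head followed by a tail, choose one block uniformly. The chosen blocks are $1/n$-separated, where $n=N^{1-\alpha}/\ell$.

On a chosen block, with affine coordinate $u\in(-\frac12,\frac12)$, put
$$W=w_N(x)\prod_y|x-y|^\beta,$$
where $y$ runs over the particles outside all chosen blocks. Let $W_-$ be the infimum of $W$ on $|u|\le\frac14$. Call the block *eligible* if $\sup W\le C_0W_-$, with $C_0$ specified in Step 2.

For $m_0\le k\le k_1+M$ choose bounded probability densities $H_k$, compactly supported in $\{-\frac14<u_1<\dots<u_k<\frac14\}$, under which the moment vector $(\sum_ju_j^p)_{1\le p\le m_0}$ has a law independent of $k$. To construct them, draw the moment vector from a small ball and place $k-m_0$ distinct particles very near $0$. Then solve for the other $m_0$ particles near fixed distinct points of $(\frac18,\frac14)$, by the inverse function theorem.

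Given $X$, and independently for different blocks, declare an eligible block with $k$ particles *active with label* $k_*\in[k_0,k_1]$ with probability
$$
c\,1_{|Q|\le M}\,N^{-\alpha Q^2}\,\frac{H_k(u)}{\prod_{i<j}|u_i-u_j|^\beta\prod_j(W(u_j)/W_-)},\qquad Q=k-k_*. \tag{14}
$$
The constant $c$ is so small that these sum to at most one, even without the factor $N^{-\alpha Q^2}$. To each active block attach the circle about its centre with radius $\varepsilon=\ell N^{-1-2\alpha/\beta}$. Call this family $A$.

*Step 2: there are enough active blocks.* Call a block *regular* if it contains between $k_0$ and $k_1$ particles, and $|\sum_i(x-x_i)^{-1}|\le tN$ on nine tenths of it. By Boole's identity, that inequality fails on a set of measure $2/t$ in $\mathbb R$. With Lemma 6, the expected fraction of particles lying in irregular blocks with at least $k_0$ particles is at most
$$C_\ell/k_1+20k_1/(\ell t)+o(1). \tag{15}$$

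For a chosen block $i$, let $D_i=\sum_jk_j/\operatorname{dist}(i,j)$, summed over the other chosen blocks. Then $\mathbb E\sum D_i\le C\ell n^2\log N$. So, with probability tending to one, $D_i\le N$ for all but $o(n)$ chosen blocks.

Consider a regular chosen block with $D_i\le N$. Apply Boole's identity also to its own particles. For large $t$, each outer quarter of the block contains a point where $|\sum_y(x-y)^{-1}|\le(2t+1)N$. Since $\sum_y\log|x-y|$ is concave on the block, (A) shows that the block is eligible for a suitable $C_0=C_0(t,\ell)$.

Condition on the chosen blocks, their particle numbers and the particles outside them. Take an eligible block with $k_0\le k\le k_1$ and $D_i\le N$. By (14), it is active with probability at least some $p>0$ independent of $N$, whatever the states of the other blocks. By the law of large numbers, in any subsequential limit in law, the density $m$ of $A$ is at least $p/4$ times the density of regular blocks.

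Blocks with fewer than $k_0$ particles carry density at most $k_0/\ell$. By (B), therefore,
$$\mathbb E\int_{U\cap\{m=0\}}(\rho-k_0/\ell)_+$$
is bounded by (15). Since $\rho>0$ almost everywhere, we can choose $\ell,k_1,t$ so that $|U\cap\{m=0\}|$ is arbitrarily small with probability arbitrarily close to one.

Let $L$ be the lattice of integer charges on $A$ that are neutral in each $U_j$. Let $x_z$ be an integer charge on $A$ with masses $z_j$. Proposition 3, (G1) and (G3) show that, for any prescribed $\epsilon'>0$ and all large $N$,
$$\mathbb P\big(\chi_L(x_z-\tilde\nu)\ge1-\epsilon'\big)\ge1-\epsilon'. \tag{16}$$

*Step 3: the conditional law.* Let $\mathcal F$ record the chosen and the active blocks, the labels, the moment vectors of the active blocks, and all particles outside the active blocks. Then $\sum Q_i$ is known.

In an active block, the product of (14) with the block's own factors in (1) is
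$$c\,(\ell/N)^{k+\beta k(k-1)/2}\,W_-^k\,N^{-\alpha Q^2}H_k(u)\,du .$$
Expand the interactions between chosen blocks to order $m_0$ in their coordinates $u$. The total error is $O(N^{2-\alpha m_0})=o(1)$. The expansion depends only on the particle numbers and the moment vectors.

By the choice of $H_k$, the conditional law of $Q=\sum Q_ie_i$ is proportional, up to a uniform factor $1+o(1)$, to
$$1_{\|Q\|_\infty\le M}\exp\Big(-\frac\beta2\mathcal E(Q)+l(Q)\Big). \tag{17}$$
Here $l$ is an $\mathcal F$-measurable linear form. By (A), its coefficients are $O(N\log N)$ after a common constant is subtracted. Also $X(f_\nu)=\beta\mathcal E(Q,\nu)+o(1)$, up to an $\mathcal F$-measurable term linear in $\nu$.

*Step 4: removing the cutoff.* Let $Z_j$ be the sum of (17) with cutoff $j$ in place of $M$. We allow $l$ to include the tilt by one of finitely many $f_\nu$.

Order the sites, and put $h_i=Q_1+\dots+Q_i$. Summation by parts gives $\mathcal E(Q)=\sum_{i<j}J_{ij}(h_i-h_j)^2$. All $J_{ij}$ are nonnegative, except possibly the one joining the two fixed end values. This follows from the monotonicity and convexity of $-\log$, and from $\varepsilon\le1/2n$. The midpoint inequality therefore gives
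$$Z_{j-1}Z_{j+1}\le Z_j^2.$$

By (14), under any tilt, the probability that some $|Q_i|$ equals $M$ is at most $N^{1-\alpha M^2}$. The tilted laws are mutually contiguous with $P$. So $Z_M/Z_{M-1}\le1+N^{2-\alpha M^2}$ with $P$-probability tending to one. By log-concavity, the same bound then holds for all later ratios.

Since $\mathcal E(Q)\ge\sum Q_i^2-CN^2$, the terms with $\|Q\|_\infty>N^4$ total at most $e^{-cN^8}$, while $Z_M\ge e^{-N^3}$. Hence
$$Z_\infty\le(1+N^{7-\alpha M^2})Z_M .$$

Now condition also on the numbers in the $U_j$, and let $\hat R_{z,\nu}$ be the corresponding conditional version of $R_{z,\nu}$. With probability tending to one, the observed numbers have conditional probability at least $N^{-j_0-1}$ given $\mathcal F$. By Markov's inequality and (4), we may also assume that the $\hat R$ and the conditional means of $e^{X(f_\nu)-\mathbb EX(f_\nu)}$ are at most $N$. Removing the cutoff then changes $\hat R$ by $O(N^{-11})$. Completing the square, we obtain
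$$\hat R_{z,\nu}=(1+o(1))\,e^{l'(z,\nu)}\,\frac{\theta_L(y+x_z-\nu)}{\theta_L(y)}+O(N^{-11}), \tag{18}$$
for some vector $y$ and linear form $l'$, where $x_{-z}=-x_z$.

*Step 5: conclusion.* By (G2), $\hat R_{z,\nu}\hat R_{-z,-\nu}\ge\chi_L(x_z-\nu)^2-o(1)$. By (16) and (G1), $\chi_L(x_z-\nu)$ is arbitrarily close, with high probability, to $\chi_L(\tilde\nu-\nu)\ge e^{-|\nu-\tilde\nu|^2/2}$. Since $R\ge\mathbb E[\hat R\mid\xi]$, Cauchy–Schwarz gives (a).

For (b), take $z=0$ and one $U_j$ in each component meeting the supports. By (G2), the matrix
$$\theta_L(y-\nu_i-\nu_j)\,\chi_L(\nu_i-\nu_j)$$
is positive semidefinite. By (16), its second factor is close to one. Now take expectations in (18). The variables $\hat R_{0,\nu}$ have bounded second moments by (4), so the exceptional events contribute arbitrarily little. ∎

### 2.5 Locality

Proposition 7(b) shows that the fluctuations are those of the Gaussian field plus, possibly, something else. The next lemma will remove the remainder. Put
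$$D_N(f,\nu)=\Lambda_N(f+f_\nu)-\Lambda_N(f)-\Lambda_N(f_\nu)-\nu(f).$$

**Lemma 8.** Let $f\in C^1$ and $\nu=g_a-g_b$. Then $\limsup_N|D_N(f,\nu)|\to0$ as $r\to0$. This is uniform over points $a,b\in\Omega$ at distance at least $3r^{1/4}$ from each other and from $\partial\Omega$.

*Proof.* Let $B$ be the union of the intervals of radius $2r$ about $a$ and $b$. Let $S$ be the union of those of radius $\sqrt r$. Below, $o(1)$ refers to $N\to\infty$ followed by $r\to0$.

*Step 1: the windows do not feel a tilt.* Choose a smooth $\psi$ which equals one near $S$ and is supported within $r^{1/4}$ of $\{a,b\}$. A logarithmic cutoff gives $\mathcal E(\psi')=O(1/\log(1/r))$.

Apply Proposition 7(a) to the four intervals flanking $S$, with $z=(1,-1,1,-1)$, zero external charge and $\tilde\nu=\psi'$. The variables $R_{\pm z,0}$ have means at most one, and their product is at least $1-o(1)$ with high probability. So both tend to one in $L^1$.

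The shift by $z$ adds one to $h|_S$. Therefore $\|(P+1)-P\|_S=o(1)$, and the same holds for every tilted law. Split $f$ into two monotone functions and use Lemma 2(b) twice. For any fixed bound on $\|f'\|_\infty$, this gives
$$\|P_f-P\|_S=o(1). \tag{19}$$

*Step 2: we may assume that $f$ is constant on each interval of $B$.* This changes $f$ by a function $\varphi$ with $\|\varphi'\|_\infty\le C$, $\|\varphi'\|_2\le C\sqrt r$ and $\nu(\varphi)=O(r)$.

For any weight, (5) applied to $P_\nu$ bounds $\log\mathbb E(dP_\nu/dP)^2$ by $C\log(1/r)$. The relative entropy obeys the same bound. By (4) and the entropy inequality, the means of $X(\varphi)$ under $P_\nu$ and $P$ differ by $O(\sqrt{r\log(1/r)})$. Integrating along the segment from $f$ to $f+\varphi$, we see that $D_N$ changes by $o(1)$.

*Step 3: the likelihood ratio is tight.* Take $U=B$, and let $z$ move one particle from $b$ to $a$. Let $R=dP^z_\nu/dP$, set equal to $\infty$ on the singular part.

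Apply Proposition 7(a) and (5) with $P_\nu$ as the base law. With $P_\nu$-probability tending to one, they give $R\le CR'$, where $R'$ is the density of the shifted $P_{2\nu}$ relative to $P_\nu$. Since $R'$ has mean at most one, for every $H>0$
$$\mathbb E\min(R,H)\ge P_\nu^z(R\le H)\ge1-C/H-o(1), \tag{20}$$
with $C$ independent of $r$.

*Step 4: the likelihood ratio is local.* Let $\phi$ be a smooth cutoff at scale $\sqrt r$, equal to zero on the middle halves of $S$ and to one outside $S$. For $x\in B$ put
$$\Phi(x)=\beta\int\log|x-y|\,\phi(y)\,dX(y).$$
Then $R=\mathcal R(h|_S,\Phi)$, where $\mathcal R$ is a function of $h|_S$ times $e^{-\nu(\Phi)}Z'(\Phi)/Z(\Phi)$. Here $Z$ and $Z'$ are the conditional partition functions of the particles in $B$. In $Z'$, one particle has been moved and the tilt $f_\nu$ is present.

We have $|f'_\nu|\le C/r$. By Lemma 2(a), the mean counting functions of these two gases differ by at most a constant, whatever $\Phi$ is. Differentiating along a segment gives
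$$|\log\mathcal R(\cdot,\Phi)-\log\mathcal R(\cdot,\mathbb E\Phi)|\le Cr\sup_B|\Phi'-\mathbb E\Phi'| .$$
By (4), applied to $\Phi'$ and $\Phi''$, the supremum is $O(r^{-3/4})$ in probability, under both $P$ and $P_f$. Thus $R=(1+o(1))R_0$ in probability, where $R_0$ is a function of $h|_S$.

*Step 5.* The variable $X(f)$ is a function of $\xi$, and the shift by $z$ increases it by $\nu(f)$. Hence $e^{D_N(f,\nu)}\ge\mathbb E_fR$. By Step 4, (19) and (20),
$$e^{D_N(f,\nu)}\ge\mathbb E_f\min(R,H)=\mathbb E\min(R,H)+o(1)\ge1-C/H-o(1).$$
So $D_N\ge-o(1)$. Replacing $P$ by $P_f$ and $f$ by $-f$ reverses the sign of $D_N$. ∎

### 2.6 Proofs of the theorems

**Proof of Theorem 2.** Let $D$ be the limit of $D_N$ along the subsequence. By Proposition 7(b), $e^F$ is a Laplace transform on each finite-dimensional subspace of $\mathcal V$ [23]. So there is a centred linear random functional $Y$ on $\mathcal V$ with
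$$\mathbb Ee^{Y(\nu)}=e^{F(\nu)}.$$
By (4), it is continuous from $L^2$ to $L^2(\mathbb P)$. We show that $Y=0$.

Work in one component of $\Omega$. By (5), $\mathbb Ee^{kY(g_a-g_b)}\le C_k$, uniformly in small $r$. (For nearby $a$ and $b$, pass through a third point.) A neutral $\nu$, mollified at scale $r$, equals $\frac12\|\nu\|_1$ times an average of the $g_a-g_b$. Hence
$$\|Y(\nu)\|_{L^2(\mathbb P)}\le C\|\nu\|_1.$$
By the Radon–Nikodym property of Hilbert space, $Y(\nu)=\int y\,\nu$ for a bounded $L^2(\mathbb P)$-valued function $y$.

At Lebesgue points $a\ne b$, the variable $Y(g_a-g_b)$ converges to $y(a)-y(b)$, and its exponential moments stay bounded. For $\nu'\in\mathcal V$ we have $D(f_{\nu'},\nu)=F(\nu+\nu')-F(\nu)-F(\nu')$. So Lemma 8 gives
$$\mathbb E\big[e^{y(a)-y(b)}e^{Y(\nu')}\big]=\mathbb Ee^{y(a)-y(b)}\ \mathbb Ee^{Y(\nu')}.$$
Thus tilting by $e^{y(a)-y(b)}$, which is a function of $Y$, leaves the law of $Y$ unchanged. It follows that $y(a)-y(b)$ is constant, and therefore zero. So $F=0$.

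The same applies to each tilted law $P_f$. Hence $\nu\mapsto D(f,\nu)$ is linear on $\mathcal V$, and it is continuous in $L^2$. Averaging Lemma 8 over $a$ and $b$ shows that it vanishes whenever $\nu_+$ and $\nu_-$ have disjoint supports in one component. Such $\nu$ span $\mathcal V$, so (3) holds on $\mathcal V$.

For $\nu\in\mathcal L$ and $\nu_0\in\mathcal V$,
$$D(f,\nu+\nu_0)-D(f,\nu)=D(f+f_\nu,\nu_0)-D(f_\nu,\nu_0)=0 .$$
So $D(f,g_a-g_b)$ is independent of small $r$, even when $a$ and $b$ lie in different components. By Lemma 8 it is zero. The $\nu$ which satisfy (3) for all $f$ form a group, and we have shown that it contains generators of $\mathcal L$. ∎

**Proof of Theorem 1.** Pass to a subsequence along which $\Lambda_N\to\Lambda$, and let $q$ be the limiting centred field. By (C) and (4), $q(f)$ depends only on $f|_\sigma$, continuously in $H^1(\sigma)$. Let $1_j$ be the indicator of $\sigma_j$.

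The functions $1_j$ and $f_\nu$, $\nu\in\mathcal V$, span a dense subspace of $H^1(\sigma)$. Indeed, if $h\in L^2(\sigma)$ is orthogonal to all $f_\nu'$, its Hilbert transform $\mathcal Hh$ is constant on each $\sigma_j=[a_j,b_j]$. By the inversion formula for the finite Hilbert transform [24], $h|_{\sigma_j}$ is an analytic function divided by $\sqrt{(x-a_j)(b_j-x)}$. Square integrability forces the numerator to vanish at both ends. Then $\int h'\,\mathcal Hh=0$. This integral is a multiple of the squared $H^{1/2}$ seminorm, so $h=0$.

For $\nu\in\mathcal V$ we have $\omega_j(f_\nu)=0$ and $\Lambda(f_\nu)=\frac12|\nu|^2=\frac12v(f_\nu)$. By (3) and density,
$$\Lambda(f)=\tfrac12v(f)+\log\mathbb E\exp\sum_j\omega_j(f)\,q(1_j).$$

The vector $y=(q(1_j))_j$ takes values in a translate of $\{z\in\mathbb Z^s:\sum z_j=0\}$. Let $p(y)$ be its law. If $\nu\in\mathcal L$ has masses $z$, then $\omega_j(f_\nu)=\beta(Tz)_j$. Taking $f=\sum c_j1_j$ in (3), we obtain
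$$p(y)\,e^{\beta y\cdot Tz}=C(z)\,p(y-z).$$
Thus $p(y)e^{\beta y\cdot Ty/2}$ is the exponential of an affine function. Since $T$ is positive definite on vectors with sum zero, this is the stated discrete Gaussian.

For $\sigma=[-a,a]$ there is no discrete part. If $f=\sum f_pT_p(x/a)$, then $v(f)=\frac1{2\beta}\sum pf_p^2$. Applied to the resolvent, this gives (2). ∎

**Proof of Theorem 3.** On $[-1,1]$ take
$$w_N(x)=\frac{1+cT_{2N}(x)}{\sqrt{1-x^2}},\qquad0<|c|<1 .$$
Conditions (A), (B) and (C) hold, with the arcsine law as limit. The polynomials $T_0,\dots,T_N$ remain orthogonal. Among them only $T_N$ has its squared norm changed, by the factor $1+c/2$.

For $\beta=2$, $\operatorname{Var}\sum x_i$ is the ratio of the squared norms of the monic orthogonal polynomials of degrees $N$ and $N-1$. It therefore equals $\frac14(1+c/2)$ for every $N\ge2$, whereas $v(x)=\frac14$. ∎

## 3 Comments

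Theorems 1 and 3 show that the universality of the two-point correlator is more robust for real symmetric matrices than for Hermitian ones. The threshold has a simple heuristic explanation. A modulation of the weight at the level spacing couples to an operator of dimension $2/\beta$, which is irrelevant exactly when $\beta<2$.

For periodic modulations this is the transition predicted by Schmid [25]. Proposition 3 is a form of its delocalised side, for irregular sites. Earlier results on the closely related discrete Gaussian chain include the self-dual solution of Kjaer and Hilhorst [26] and the high-temperature invariance principle of Garban [27]. The family (12) resembles the marginal boundary conditions found in [28].

We have not proved anything for $\beta>2$, nor any rate of convergence. The mean $\mathbb EX(f)$ and the centre $u$ depend on the weight and are not computed. For infinitely many limiting intervals we obtain the identity (3), but we do not classify its solutions.
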